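\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Ssf}{\mathsf{S}}
\newcommand{\prox}{\mathsf{prox}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of Acceleration for Restarted Inertia\\
with Score-based Image Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learned priors make image reconstruction a nonconvex problem, for which the
benefit of inertia is hard to prove. Renaud, Hermant, Wei and Sun showed that
the gradient and proximal forms of their method, \textit{Restarted Inertia with
Score-based Priors (RISP)}, return a point with gradient norm $\bigO(n^{-4/7})$
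within $n$ iterations. Their two theorems have separate proofs, each resting on
a case distinction and on a diagonalized quadratic model. We prove both
theorems, with the same parameters and constants, by one short argument. Two
consecutive majorants of the objective differ by an affine function, and
evaluating this function at two points gives a telescoping inequality with no
remainder. The argument also removes the convexity and weak convexity
hypotheses from the proximal theorem.
\end{abstract}

\section{Introduction}

An imaging inverse problem is commonly solved by minimizing
\[
F(x)=f(x)+g(x),\qquad x\in\R^d,
\]
where $f$ measures the fit to the data and $g$ encodes a prior on the image.
A learned prior is accessed through its \textit{score} $\Ssf=-\nabla g$ and is
rarely convex. The goal is then a point with small gradient, which gradient
descent finds at the rate $\bigO(n^{-1/2})$.

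Renaud, Hermant, Wei and Sun~\cite{risp} improve this rate to
$\bigO(n^{-4/7})$ when the Hessians are Lipschitz. Their main result has two
parts. The guarantee for the gradient algorithm RISP-GM
\cite[Theorem~1]{risp} is deduced from a theorem of Li and Lin~\cite{lilin}.
The guarantee for the proximal algorithm RISP-Prox \cite[Theorem~2]{risp} is
obtained by adapting Li and Lin's proof under extra curvature hypotheses. In
both cases, most of the work goes into showing that $F$ decreases from one
restart to the next, although it may increase at individual steps.

\textbf{Contributions.}
We give one self-contained proof of both parts. Its new ingredient is the
one-step inequality~\eqref{eq:key}, whose sum over the steps is the required
decrease. It uses no quadratic model, no eigendecomposition and no estimate of
accumulated errors. It holds whatever the length of the step just taken, so the
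step that triggers a restart needs no separate treatment. It also does not
require $f$ to be convex or $g$ to be nearly convex, which strengthens the
theorem for RISP-Prox.

\section{Background}

\textbf{Inertial acceleration with restart.}
Li and Lin~\cite{lilin} introduced the restart test and the averaged output
used by RISP. We keep the outline of their analysis: a restart certifies a
decrease of $F$, and a long run without restart certifies a small gradient. We
replace the proof of the first statement. Our proof of the second is their
telescoping computation, combined with the Jensen-type inequality used by
Marumo and Takeda~\cite{mt1}. Appendix~\ref{app:related} compares the existing
proofs with ours.

\textbf{Bregman distances and differences of convex functions.}
The \textit{Bregman distance} of a differentiable convex function $h$ is
\[
D_h(a,b)=h(a)-h(b)-\langle\nabla h(b),a-b\rangle\ \ge 0 .
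\]
To minimize a difference $\phi-\psi$ of convex functions, the
\textit{difference-of-convex algorithm}~\cite{dca} moves from $z$ to the
minimizer of the majorant $\phi-\psi+D_\psi(\cdot,z)$; see~\cite{ffs} for this
reading. It is well known that a proximal gradient step is of this form. The
minimum value of the majorant is then, up to scaling, the
\textit{forward-backward envelope} at $z$~\cite{fbe}. This value will be our
potential.

\section{Restarted Inertia in Gradient and Proximal Form}

We recall the algorithms of~\cite{risp}. Their parameters are a stepsize
$\eta>0$, a friction $\theta\in(0,1)$, a threshold $B>0$ and an integer
$K\ge1$. An \textit{epoch} starts from $x^{-1}=x^0$ and computes, for
$k=0,1,\dots$,
\begin{equation}\label{eq:alg}
z^k=x^k+(1-\theta)(x^k-x^{k-1}),\qquad
x^{k+1}=
\begin{cases}
z^k-\eta\big(\nabla f(z^k)-\Ssf(z^k)\big)&\text{(RISP-GM)},\\[2pt]
\prox_{\eta f}\big(z^k+\eta\,\Ssf(z^k)\big)&\text{(RISP-Prox)},
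\end{cases}
\end{equation}
where $\prox_{\eta f}(y)=\argmin_x\{\frac12\norm{x-y}^2+\eta f(x)\}$. Each new
iterate $x^k$, $1\le k\le K$, is submitted to the test
\begin{equation}\label{eq:test}
k\sum_{j=1}^{k}\norm{x^j-x^{j-1}}^2>B^2 .
\end{equation}
As soon as~\eqref{eq:test} holds, a new epoch starts from $x^k$. If it holds
for no $k\le K$, the algorithm stops and returns
\[
\hat z=\frac1{K_0+1}\sum_{k=0}^{K_0}z^k,\qquad\text{where}\quad
K_0\in\argmin_{\lfloor K/2\rfloor\le k\le K-1}\norm{x^{k+1}-x^k}.
\]

\section{Theoretical Analysis}

We first list the hypotheses and then state the rates of the two algorithms.

\begin{assumption}\label{a1}
There is a function $g:\R^d\to\R$ with $\Ssf=-\nabla g$.
\end{assumption}

\begin{assumption}\label{a2}
The gradients of $f$ and $g$ are Lipschitz, with constants $L_f$ and $L_g$.
\end{assumption}

\begin{assumption}\label{a3}
The Hessians of $f$ and $g$ are Lipschitz in operator norm, with constants
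$\rho_f$ and $\rho_g$.
\end{assumption}

These are Assumptions~1--3 of~\cite{risp}. As in that paper, it is understood
that $L=L_f+L_g$ and $\rho=\rho_f+\rho_g$ are positive, and that the initial gap
$\Delta_F=F(x^{\mathrm{init}})-\inf F$ is finite.

\begin{theorem}\label{thm:gm}
Under Assumptions~\ref{a1}--\ref{a3}, fix $n\ge1$ and set
\[
\varepsilon=2^{4/7}\Delta_F^{4/7}L^{2/7}\rho^{1/7}n^{-4/7}+L^2\rho^{-1}n^{-4},
\qquad \eta=\frac1{4L},\qquad B=\sqrt{\frac{\varepsilon}{\rho}} .
\]
Suppose that $\theta=4(\varepsilon\rho\eta^2)^{1/4}<1$, and take
$K=\lfloor\theta^{-1}\rfloor$. Then RISP-GM stops within $n$ iterations, and
$\norm{\nabla F(\hat z)}\le82\varepsilon=\bigO(n^{-4/7})$.
\end{theorem}

This is \cite[Theorem~1]{risp}. There the integer $K$ is taken equal to
$\theta^{-1}$; rounding down covers the other values of $\theta$ as well.

\begin{theorem}\label{thm:prox}
Under Assumptions~\ref{a1}--\ref{a3}, fix $n\ge1$ and set
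\[
\varepsilon=\Delta_F^{4/7}(2L)^{2/7}\rho^{1/7}n^{-4/7}+4L^2\rho^{-1}n^{-4},
\qquad \eta=\frac1{8L},\qquad B=\sqrt{\frac{\varepsilon}{4\rho}} .
\]
Suppose that $\theta=4(\varepsilon\rho\eta^2)^{1/4}<1$, and take
$K=\lfloor\theta^{-1}\rfloor$. Then RISP-Prox stops within $n$ iterations, and
$\norm{\nabla F(\hat z)}\le45\varepsilon=\bigO(n^{-4/7})$.
\end{theorem}

This contains \cite[Theorem~2]{risp}, which assumes in addition that $f$ is
convex and that $g$ is $\nu$-weakly convex with
$\nu\le8(\varepsilon\rho)^{1/4}\sqrt L$. That bound on $\nu$ tends to zero as
$n$ grows, so it eventually excludes any fixed nonconvex prior.
Theorem~\ref{thm:prox} has no such restriction. It also admits nonconvex data
terms, such as the Rician one studied in~\cite{risp}. Both theorems are proved
in Appendices~\ref{app:prelim} and~\ref{app:proof}.

\section{Conclusion}

The accelerated rates of RISP-GM and RISP-Prox come from the same one-step
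inequality. The restart test keeps an epoch in a ball where the curvature of
each convex part of the objective varies by at most the factor $1-\theta$, and
the friction absorbs this variation. No restriction on the negative curvature
of $f$ or $g$ is needed beyond their smoothness.

\appendix
\bigskip
{\noindent\LARGE\bfseries Appendix: Comparisons and Proofs}

\section{Extended Related Works}\label{app:related}

\textbf{Earlier proofs for these algorithms.}
Li and Lin~\cite{lilin} prove the decrease over an epoch twice, according to
whether the last gradient is large or small. In the second case they replace
$F$ by its Taylor quadratic, view the iterates as an inexact run on that
quadratic, and diagonalize the Hessian. Strongly negative eigenvalues and the
remaining ones are then handled by different arguments. Renaud et
al.~\cite{risp} follow this route for RISP-Prox, where their bound on $\nu$
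rules out the strongly negative eigenvalues. Lemma~\ref{lem:descent} replaces
all of these steps. The continuous-time analogue \cite[Theorem~3]{risp} does
not need them, and we do not revisit it.

\textbf{Proofs for other algorithms.}
Marumo and Takeda~\cite{mt1} already avoid diagonalization, for Nesterov's
method with varying inertia and different restart tests. They use a potential
with three correction terms and control cubic and quartic remainders. Their
heavy-ball method~\cite{mt2} has a shorter descent proof, which relies on
restarting from the best point of the epoch. RISP evaluates no function values
and restarts from the last point. The same order of complexity has since been
obtained with randomized inertia~\cite{cont}, with velocity control~\cite{us},
and with stepsize schedules alone~\cite{hj}. These algorithms have no proximal
step, and their guarantees do not contain Theorem~\ref{thm:gm}
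or~\ref{thm:prox}.

\textbf{Comparing Bregman distances.}
The hypothesis of Lemma~\ref{lem:compare} is the Hessian stability of
Karimireddy, Stich and Jaggi~\cite{ksj}. Its conclusion is a local version of
two familiar notions, the symmetry coefficient~\cite{bbt} and triangle
scaling~\cite{hrx}. To our knowledge, the use made of it in
Lemma~\ref{lem:descent} is new.

\section{Preliminaries}\label{app:prelim}

We need two standard consequences of Taylor's formula. The second is a form of
\cite[Lemma~3.1]{mt1}.

\begin{lemma}\label{lem:compare}
Let $h$ be convex and $C^2$, and suppose that
$\beta\nabla^2h(x)\preceq\nabla^2h(y)$ for all $x,y$ in a convex set $\Omega$.
If $a,b,a',b'\in\Omega$ and $a-b=t(a'-b')$ with $t\in\R$, then
\[
\beta D_h(a,b)\le t^2D_h(a',b').
\]
\end{lemma}

\begin{proof}
Let $u=a'-b'$. By Lagrange's form of the remainder,
$D_h(a,b)=\frac{t^2}2\langle\nabla^2h(\xi)u,u\rangle$ and
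$D_h(a',b')=\frac12\langle\nabla^2h(\xi')u,u\rangle$ for some
$\xi,\xi'\in\Omega$. Apply the hypothesis to $\xi$ and $\xi'$.
\end{proof}

\begin{lemma}\label{lem:mean}
Let $h$ have a $\rho_h$-Lipschitz Hessian. If $u_1,\dots,u_m$ lie in a ball of
radius $R$ and have mean $\bar u$, then
$\norm{\nabla h(\bar u)-\frac1m\sum_i\nabla h(u_i)}\le\frac12\rho_hR^2$.
\end{lemma}

\begin{proof}
We have $\nabla h(u_i)=\nabla h(\bar u)+\nabla^2h(\bar u)(u_i-\bar u)+r_i$ with
$\norm{r_i}\le\frac12\rho_h\norm{u_i-\bar u}^2$. On averaging, the linear terms
cancel. Finally $\frac1m\sum_i\norm{u_i-\bar u}^2\le R^2$, because $\bar u$
minimizes $y\mapsto\sum_i\norm{u_i-y}^2$.
\end{proof}

\section{Convergence Analysis of RISP-GM \& RISP-Prox}\label{app:proof}

\subsection{Proof sketch}

RISP-GM is RISP-Prox applied to the pair $(0,F)$ in place of $(f,g)$. This
substitution gives $L_f=\rho_f=0$ and leaves $F$, $L$ and $\rho$ unchanged. It
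is therefore enough to study RISP-Prox with
\begin{equation}\label{eq:param}
\eta\le\frac1{4L},\qquad
\frac12\sqrt{\frac\varepsilon\rho}\le B\le\sqrt{\frac\varepsilon\rho},\qquad
\theta^2=16\eta\sqrt{\varepsilon\rho}<1,\qquad K=\lfloor\theta^{-1}\rfloor .
\end{equation}
We show that every epoch decreases $F$ (Section~\ref{sec:descent}) and that the
last epoch yields a small gradient (Section~\ref{sec:output}). We then count
the epochs (Section~\ref{sec:count}).

\subsection{Notations}

Fix an epoch $x^0,\dots,x^N$, where $1\le N\le K$. Put $\beta=1-\theta$ and
$v_k=x^k-x^{k-1}$, so that $v_0=0$ and $z^k=x^k+\beta v_k$. Define
\[
\phi=\tfrac12\norm{\cdot}^2+\eta f,\qquad
\psi=\tfrac12\norm{\cdot}^2-\eta g,\qquad\text{so that}\quad \eta F=\phi-\psi .
\]
Since $\eta L\le\frac14$, both functions have Hessians $\succeq\frac34I$. In
particular $\prox_{\eta f}$ is well defined, and the optimality condition of
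the proximal step in~\eqref{eq:alg} reads
\begin{equation}\label{eq:dc}
\nabla\phi(x^{k+1})=\nabla\psi(z^k).
\end{equation}

Let $\Omega$ be the closed ball of radius $2B$ centered at $x^0$. If the
test~\eqref{eq:test} does not hold at index $k$, then
$\sum_{j\le k}\norm{v_j}\le B$ by the Cauchy--Schwarz inequality. Hence
\begin{equation}\label{eq:ball}
\norm{x^k-x^0}\le B,\qquad\norm{v_k}\le B,\qquad z^k\in\Omega .
\end{equation}
This applies to all $0\le k<N$, and also to $k=N$ in the last epoch.

For $h\in\{\phi,\psi\}$ and $x,y\in\Omega$, we have
$\norm{\nabla^2h(x)-\nabla^2h(y)}\le4\eta\rho B\le\theta^2/4\le\frac34\theta$
by~\eqref{eq:param}. Thus
\[
\nabla^2h(y)\succeq\nabla^2h(x)-\tfrac34\theta I\succeq\beta\nabla^2h(x),
\]
and Lemma~\ref{lem:compare} applies to both $\phi$ and $\psi$ on $\Omega$.

\subsection{Decrease over an epoch}\label{sec:descent}

\begin{lemma}\label{lem:descent}
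In every epoch,
$\displaystyle F(x^0)-F(x^N)\ge\frac{\theta}{4\eta}\sum_{k=1}^N\norm{v_k}^2$.
\end{lemma}

\begin{proof}
For $0\le k<N$, consider the majorant $M_k=\eta F+D_\psi(\cdot,z^k)$ of
$\eta F$. It equals $\phi$ plus an affine function, and its gradient vanishes
at $x^{k+1}$ by~\eqref{eq:dc}. Therefore
\begin{equation}\label{eq:model}
M_k=P_k+D_\phi(\cdot,x^{k+1}),\qquad\text{where}\quad
P_k:=M_k(x^{k+1})\ge\eta F(x^{k+1}).
\end{equation}
Put $E_k=D_\phi(x^{k-1},x^k)$, so that $E_0=0$ and
$E_k\ge\frac38\norm{v_k}^2$. We claim that
\begin{equation}\label{eq:key}
\boxed{\ 2P_k+E_{k+1}\le2P_{k-1}+\beta^2E_{k-1}\ }\qquad(1\le k<N).
\end{equation}

The difference $A=M_k-M_{k-1}=D_\psi(\cdot,z^k)-D_\psi(\cdot,z^{k-1})$ is
affine. Lemma~\ref{lem:compare} with $t=-1$ gives
\[
A(z^k)+\beta A(z^{k-1})=-D_\psi(z^k,z^{k-1})+\beta D_\psi(z^{k-1},z^k)\le0 .
\]
Since $z^k=x^k+\beta v_k$ and $z^{k-1}=x^k-v_k+\beta v_{k-1}$, the same weights
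eliminate $v_k$:
\[
\frac{z^k+\beta z^{k-1}}{1+\beta}=\frac{x^k+w}2,\qquad\text{where}\quad
w=x^k+\gamma v_{k-1},\quad\gamma=\frac{2\beta^2}{1+\beta}\le1 .
\]
As $A$ is affine, it follows that $A(x^k)+A(w)\le0$. By~\eqref{eq:model}, this
says that
\[
2P_k+E_{k+1}+D_\phi(w,x^{k+1})\le2P_{k-1}+D_\phi(w,x^k).
\]
We drop $D_\phi(w,x^{k+1})\ge0$. The points $w,x^k,x^{k-2},x^{k-1}$ lie in
$\Omega$ by~\eqref{eq:ball}, and $w-x^k=-\gamma(x^{k-2}-x^{k-1})$. So
Lemma~\ref{lem:compare} with $t=-\gamma$ yields
\[
D_\phi(w,x^k)\le\frac{\gamma^2}{\beta}E_{k-1}
=\frac{4\beta}{(1+\beta)^2}\,\beta^2E_{k-1}\le\beta^2E_{k-1},
\]
which proves~\eqref{eq:key}.

Now sum~\eqref{eq:key} over $1\le k<N$. Since $z^0=x^0$, we have
$P_0+E_1=M_0(x^0)=\eta F(x^0)$. Together with $P_{N-1}\ge\eta F(x^N)$, this
gives
\[
2\eta\big(F(x^0)-F(x^N)\big)\ \ge\ E_1+(1-\beta^2)\sum_{k=1}^NE_k
\ \ge\ \frac{3\theta}2\sum_{k=1}^NE_k
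\ \ge\ \frac{\theta}2\sum_{k=1}^N\norm{v_k}^2 .
\]
For the middle inequality, note that $1-\beta^2=\theta(2-\theta)\ge\frac32\theta$
if $\theta\le\frac12$. Otherwise $N=K=1$, and the coefficient of $E_1$ is
$2-\beta^2\ge\frac74$.
\end{proof}

\begin{remark}
The proof never asks that $x^N$ lie in $\Omega$. This is why a long final step
requires no separate argument.
\end{remark}

\subsection{Small gradient when no restart occurs}\label{sec:output}

\begin{lemma}\label{lem:output}
The output of the last epoch satisfies
$\norm{\nabla F(\hat z)}\le78(1+\eta L_f)\sqrt{\varepsilon\rho}\,B+2\rho B^2$.
\end{lemma}

\begin{proof}
Let $m=K_0+1$ and $\hat x=\frac1m\sum_{k=0}^{m-1}x^{k+1}$. The step $v_m$ is
the shortest of at least $K/2$ steps whose squared lengths sum to at most
$B^2/K$. Hence $\norm{v_m}\le\sqrt2B/K$. From $K+1>1/\theta$ we get
$\beta/K\le\theta$ and $m\ge(K+1)/2\ge1/(2\theta)$. Now
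\[
m(\hat x-\hat z)=\sum_{k=0}^{m-1}(v_{k+1}-\beta v_k)=\beta v_m+\theta(x^m-x^0),
\]
so~\eqref{eq:ball} and~\eqref{eq:param} give
$\norm{\hat x-\hat z}\le2(\sqrt2+1)\theta^2B\le78\,\eta\sqrt{\varepsilon\rho}\,B$.

Average~\eqref{eq:dc} over $0\le k<m$ and apply Lemma~\ref{lem:mean} to each
side, with $R=2B$. We obtain
$\norm{\nabla\phi(\hat x)-\nabla\psi(\hat z)}\le2\eta(\rho_f+\rho_g)B^2$.
Since $\nabla\phi$ is $(1+\eta L_f)$-Lipschitz,
\[
\eta\norm{\nabla F(\hat z)}=\norm{\nabla\phi(\hat z)-\nabla\psi(\hat z)}
\le(1+\eta L_f)\norm{\hat x-\hat z}+2\eta\rho B^2 .
\]
Insert the bound on $\norm{\hat x-\hat z}$ and divide by $\eta$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:gm} and~\ref{thm:prox}}\label{sec:count}

If an epoch ends with a restart, then
$\sum_{k=1}^N\norm{v_k}^2>B^2/N\ge\theta B^2$. By Lemma~\ref{lem:descent}
and~\eqref{eq:param}, it decreases $F$ by at least
\[
\frac{\theta^2B^2}{4\eta}=4\sqrt{\varepsilon\rho}\,B^2
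\ge\varepsilon^{3/2}\rho^{-1/2}.
\]
So there are at most $\Delta_F\rho^{1/2}\varepsilon^{-3/2}$ restarts, and the
algorithm stops. Put $\ell=1/(4\eta)$, which is $L$ for RISP-GM and $2L$ for
RISP-Prox. An epoch has at most
$\theta^{-1}=\frac12\ell^{1/2}(\varepsilon\rho)^{-1/4}$ steps, so the total
number of iterations is at most
\[
\tfrac12\,\Delta_F\,\ell^{1/2}\rho^{1/4}\varepsilon^{-7/4}
+\tfrac12\,\ell^{1/2}(\varepsilon\rho)^{-1/4}.
\]
In both theorems, $\varepsilon\ge\Delta_F^{4/7}\ell^{2/7}\rho^{1/7}n^{-4/7}$ and
$\varepsilon\ge\ell^2\rho^{-1}n^{-4}$. Each of the two terms is therefore at
most $n/2$.

It remains to apply Lemma~\ref{lem:output}. For RISP-GM, which we treat with
$L_f=0$, it gives
$\norm{\nabla F(\hat z)}\le(78+2)\varepsilon\le82\varepsilon$. For RISP-Prox we
have $\eta L_f\le\frac18$, and it gives
$\norm{\nabla F(\hat z)}\le\big(\frac98\cdot39+\frac12\big)\varepsilon
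\le45\varepsilon$. \qed

\end{document}
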